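# 多分岐決定木ブースティングにおける誤差の減少率

Claude

*Autonomous unpublished manuscript*

**概要**

任意の分布の下で擬似エントロピー $G$ を割合 $\gamma$ だけ減らす弱仮説が存在するとき，葉の数 $s$ の決定木で訓練誤差 $s^{-\gamma}$ を達成できることが知られている．本稿では同じ仮定の下でこの上界を改良する．Shannon エントロピーと Gini 指数では誤差を $(1-\gamma)^{s-1}/2$ 以下にでき，底 $1-\gamma$ は最良である．さらに，指数的な減少が可能な $G$ を特徴づけ，それ以外の $G$ について最適な多項式減少率を評価する．

# Exponential and polynomial rates for decision tree boosting with multi-way branching

**Abstract**

Suppose that under every distribution some binary hypothesis reduces a pseudo-entropy $G$ by a fraction $\gamma$. The multi-way boosting theorem of Mansour and McAllester, as simplified by Hatano, gives a tree with $s$ leaves and training error at most $s^{-\gamma}$. We improve this bound under the same assumption, using a new top-down algorithm. For Shannon entropy and the Gini index the error is at most $(1-\gamma)^{s-1}/2$, and the base $1-\gamma$ is optimal. We characterize the functions $G$ that allow an exponential rate. For all other $G$, our polynomial exponent is within a factor 2 of optimal. As $\gamma\to0$, its ratio to $\gamma$ tends to the optimal value $1/(4c_G\ln2)$, where $c_G$ is an explicit curvature constant. We have $4c_G<1$ unless $G$ is a multiple of $\sqrt{q(1-q)}$.

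## 1 Introduction

A decision tree learner has to obtain small error with few leaves. Kearns and Mansour [7] explained how top-down learners do so by viewing them as boosting algorithms. Takimoto and Maruoka [11] formulated the argument with pseudo-entropy functions, and Mansour and McAllester [8] extended it to multi-way branching. Hatano [4, 5] simplified their algorithm and analysis. His theorem [4, Theorem 5.3] assumes a relative gain $\gamma$ under every distribution and bounds the training error by $s^{-\gamma}$.

Hatano's proof passes through a sharper quantity, which equals $s^{-\lambda}$ when $s$ is a power of two, where
$$\lambda=\log_2\frac1{1-\gamma}.$$
The same contraction by $1-\gamma$ per level appears in the analysis of regression trees under sufficient impurity decrease [10]. We therefore regard $\lambda$, which is about $\gamma/\ln2$, as the exponent to beat. We know of no better one for trees under this assumption. Faster rates are known for branching programs [9]. Other tree bounds, such as those of [1], assume an edge in classification accuracy instead.

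Here we use the assumption at class proportions different from those at the current node. Kearns and Mansour did this with balanced classes. Allowing all proportions gives three results.

- For a class of functions that we call *extreme*, which includes Shannon entropy and the Gini index, the error decreases exponentially in $s$. For no other $G$ can a superpolynomial rate be guaranteed.
- For the other $G$, we obtain an exponent that is at least $\lambda$ and at least half the optimum. For small $\gamma$ it improves on $\lambda$ by the factor $1/(4c_G)$, which is optimal and exceeds 1 except for the square-root function.
- A different algorithm is necessary. With Shannon entropy, the algorithm of [4] can have polynomially large error.

The exponential rate comes from showing that the assumption forces one-sided hypotheses to exist. That such hypotheses allow fast greedy covering is well known; see Hatano and Warmuth [6]. Our node weights and the change of measure in our lower bound are Chernoff's [2]. Our hard samples are a variant of the familiar majority example (cf. [7, 9]).

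## 2 Preliminaries

Let $f:X\to\{0,1\}$ be the target function. A sample $S$ is a finite sequence of examples $\langle x,f(x)\rangle$. It is *mixed* if both labels occur. Each leaf of a tree $T$ carries its majority label. We write $|T|$ for the number of leaves and $\hat\epsilon(T)$ for the fraction of $S$ that is misclassified. Throughout, $\bar u=1-u$, $\log=\log_2$, and $0<\gamma<1$.

**Definition 2.1.** A *pseudo-entropy function* is a concave $G:[0,1]\to[0,1]$ with $G(0)=G(1)=0$ and $G(q)\ge\min(q,\bar q)$.

Examples are Shannon entropy, the Gini index $4q\bar q$, and the function $2\sqrt{q\bar q}$ of [7]. We assume neither symmetry nor smoothness. Put
$$\Phi(a,b)=(a+b)\,G\Big(\frac b{a+b}\Big),\qquad\Phi(0,0)=0.$$
This function is concave, nonnegative and homogeneous of degree one. Hence it is superadditive and nondecreasing in each argument. It vanishes exactly when $ab=0$. For a distribution $D$ and a function $h$ with finite range, let
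$$H_D^G(f)=\Phi\big(D[f=0],D[f=1]\big),\qquad H_D^G(f|h)=\sum_z\Phi\big(D[f=0,h=z],D[f=1,h=z]\big).$$

Our assumption is that of [4, Definition 2.5].

**Definition 2.2.** A set $H_2$ of binary functions is a *$\gamma$-weak-hypothesis-set* for $f$ if, for every sample and every distribution $D$ on it, some $h\in H_2$ has $H_D^G(f|h)\le(1-\gamma)H_D^G(f)$.

Two properties of $G$ govern the rate. For $y>0$, put
$$\psi(y)=\Phi(1,y),\qquad\varphi_y(u,v)=\Phi(u,yv)/\Phi(1,y).$$

**Definition 2.3.** A number $\alpha\in[0,1]$ is a *slope* of $G$ if there is a sequence $y_k>0$ such that
$$\liminf_k\varphi_{y_k}(u,v)\ge u^{1-\alpha}v^\alpha\qquad\text{for all }u,v>0.$$
We call $G$ *extreme* if 0 or 1 is a slope.

**Definition 2.4.** The *curvature constant* of $G$ is
$$c_G=\operatorname*{ess\,inf}_{0<q<1}\frac{-q^2\bar q^{\,2}G''(q)}{G(q)}.$$

This is well defined because a concave function has a second-order Taylor expansion almost everywhere.

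For Shannon entropy and the Gini index, and for $u,v>0$, we have $\varphi_y(u,v)\to v$ as $y\to0$ and $\varphi_y(u,v)\to u$ as $y\to\infty$. So both 0 and 1 are slopes. For $G=(4q\bar q)^\beta$ with $0<\beta<1$, the corresponding limits give the slopes $\beta$ and $1-\beta$. Differentiation gives $c_G=\beta\min(1-\beta,1/2)$.

**Proposition 2.5.**

1. *Every pseudo-entropy function has a slope.*
2. *$c_G\le1/4$, with equality exactly when $G$ is a multiple of $\sqrt{q\bar q}$.*

*Proof.* (1) We use a perturbed minimum, as in Ekeland's variational principle [3]. By monotonicity and homogeneity of $\Phi$, the function $g(x)=\ln\psi(e^x)$ is nondecreasing and 1-Lipschitz. So $g(x)+x^2/k$ has a minimizer $x_k$. With $\alpha_k=-2x_k/k$,
$$g(x_k+t)-g(x_k)\ge\alpha_kt-t^2/k\qquad(t\in\mathbb R).$$
Letting $t\to0$ from each side gives $0\le\alpha_k\le1$. Pass to a subsequence with $\alpha_k\to\alpha$, and take $y_k=e^{x_k}$ and $t=\ln(v/u)$. Since $\varphi_{y_k}(u,v)=ue^{g(x_k+t)-g(x_k)}$, the number $\alpha$ is a slope.

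(2) For $q=y/(1+y)$ we have $y^2\psi''(y)/\psi(y)=q^2\bar q^{\,2}G''(q)/G(q)$ almost everywhere. The singular part of $\psi''$ is nonpositive, so $y^2\psi''\le-c_G\psi$ in the sense of distributions. For $F(x)=e^{-x/2}\psi(e^x)$ this reads
$$F''\le(1/4-c_G)F.\tag{1}$$
If $c_G\ge1/4$, then $F$ is positive and concave on $\mathbb R$, and hence constant. Then $G$ is a multiple of $\sqrt{q\bar q}$, for which $c_G=1/4$. □

The number $1/4$ is the constant of Hardy's inequality, and the substitution in (1) is the classical one for that inequality.

## 3 Algorithm (binary case)

The algorithm has a parameter $\alpha\in[0,1]$. Define
$$[a,b]_\alpha=\begin{cases}a^{1-\alpha}b^\alpha&\text{if }ab>0,\\0&\text{otherwise.}\end{cases}$$
Let $a$ and $b$ be the fractions of $S$ that reach a node and have labels 0 and 1, respectively. The *weight* of the node is $W=[a,b]_\alpha$. Since $\min(a,b)\le W$,
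$$\hat\epsilon(T)\le\sum_{\text{leaves }\ell}W_\ell.\tag{2}$$

Consider a mixed node and a binary function $h$. Let $u_z$ and $v_z$ be the fractions of the node's 0-examples and 1-examples sent to branch $z\in\{1,2\}$. Child $z$ has weight $r_zW$, where $r_z=[u_z,v_z]_\alpha$. The weighted arithmetic–geometric mean inequality gives $r_1+r_2\le1$.

Each node receives a *budget* $n$, the number of leaves that its subtree may use. The root receives $s$. At a mixed node with $n\ge2$, the algorithm chooses $h$ together with positive integer budgets $n_1+n_2=n$. It chooses them so that
$$r_1\Big(\frac{n+1}{n_1+1}\Big)^\sigma+r_2\Big(\frac{n+1}{n_2+1}\Big)^\sigma\le1$$
holds with $\sigma$ as large as possible. This rule takes into account that a nearly pure child needs few leaves.

## 4 Algorithm (multi-way case)

Let $H\supseteq H_2$ be a set of functions $h:X\to\{1,\dots,K_h\}$ with $K_h\ge2$. Define $r_z$ as above. A *split* at budget $n$ consists of $h\in H$ and positive integers $n_1,\dots,n_{K_h}$ with sum $n$. Its *score* is
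$$\sup\Big\{\sigma\ge0:\ \sum_zr_z\Big(\frac{n+1}{n_z+1}\Big)^\sigma\le1\Big\}\in[0,\infty].\tag{3}$$
The inequality in (3) holds for every finite $\sigma$ between 0 and the score.

```
BUDGET-TOPDOWN_{α,H}(S, n)
begin
  if n = 1 or S is not mixed then
    return a leaf with the majority label of S;
  (h, n_1, ..., n_K) ← a split of maximum score;
  for z = 1, ..., K do
    T_z ← BUDGET-TOPDOWN_{α,H}(examples of S with h(x) = z, n_z);
  return the tree with root h and subtrees T_1, ..., T_K;
end.
```

Figure 1: Algorithm **BUDGET-TOPDOWN**

The output on $(S,s)$ has at most $s$ leaves. The only restriction on the number of branches is $K_h\le n$.

For fixed $h$ and $\sigma$, the sum in (3) is separable and convex in the budgets, so greedy allocation minimizes it. For finite $H$, bisection then finds a split within $1/s$ of the best score in time polynomial in $|S|$, $|H|$ and $s$. By Lemma 5.2 below, this approximation costs at most a factor 2 in our bounds.

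For comparison, the algorithm **MULTI-TOPDOWN** of [4] expands the leaf $\ell$ with the largest $\Phi(a,b)$. Among the functions with an acceptable number of branches, it maximizes $(H^G_{D_\ell}(f)-H^G_{D_\ell}(f|h))/\lceil\log K_h\rceil$, where $D_\ell$ is uniform on the examples at $\ell$.

## 5 Analysis

At a mixed node, order the branches of a binary function so that $u_1\le v_1$. We call $(u,v)=(u_1,v_1)$ its *test*. Define
$$R_y(u,v)=\varphi_y(u,v)+\varphi_y(\bar u,\bar v).$$
This equals $H_D^G(f|h)/H_D^G(f)$ when the two classes are reweighted to have masses in the ratio $1:y$.

A *menu* is a finite set $M$ of tests, each with $v-u\ge\gamma$, such that for every $y>0$ some test in $M$ has $R_y\le1-\gamma$.

**Fact 5.1.**

1. *$R_y$ is concave, and $1-(v-u)\le R_y(u,v)\le1$.*
2. *If $u'\le u<v\le v'$, then $R_y(u',v')\le R_y(u,v)$.*
3. *If $H_2$ is a $\gamma$-weak-hypothesis-set, its tests at any mixed node contain a menu.*
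4. *If $\alpha$ is a slope, every menu contains a test with $[u,v]_\alpha+[\bar u,\bar v]_\alpha\le1-\gamma$.*

*Proof.* Part 1 follows from concavity, superadditivity and $\varphi_y(u,v)\ge\min(u,v)$. For part 2, the point $(u,v)$ lies on a segment from $(u',v')$ to a point $(w,w)$ with $w\in[0,1]$. There $R_y$ takes its maximum value 1, so concavity applies. For part 3, apply Definition 2.2 to each reweighting and use part 1. A finite sample has only finitely many tests. For part 4, some test of the menu has $R_{y_k}\le1-\gamma$ for infinitely many $k$. Take the lower limit along these $k$. □

The behaviour of the algorithm is thus controlled by the following game.

**Budget Distribution Problem**

- The root has weight at most 1 and budget $s$.
- At each node with positive weight and budget at least 2, an adversary presents a menu.
- The player selects a test, which fixes the weights of the children, and divides the budget between the children.

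**Player's goal:** To minimize the total weight of the leaves.

The next lemma turns bounds on scores into a bound on the total weight. It applies to splits with any number of branches.

**Lemma 5.2.** *Let $0\le\sigma_2\le\sigma_3\le\cdots$ be finite. Suppose that every split made at budget $n$ has score at least $\sigma_n$. If the root has weight $W$ and budget $s$, then*
$$\sum_\ell W_\ell\le\pi(s)W,\qquad\text{where }\ \pi(s)=\prod_{n=2}^s\Big(\frac n{n+1}\Big)^{\sigma_n}.$$

The *exponent* of a test is
$$e_\alpha(u,v)=\sup\big\{k\ge0:\ [u,v]_\alpha^{1/(1+k)}+[\bar u,\bar v]_\alpha^{1/(1+k)}\le1\big\}.$$
We put
$$\kappa_\alpha=\inf_{\text{menus }M}\ \max_{(u,v)\in M}e_\alpha(u,v),\qquad\kappa=\sup_{0\le\alpha\le1}\kappa_\alpha.$$
The number $\kappa$ depends only on $G$ and $\gamma$. Our main result consists of the next two theorems.

**Theorem 5.3.** *Let $H_2\subseteq H$ be a $\gamma$-weak-hypothesis-set for $f$, and let $s\ge2$. The output $T$ of* **BUDGET-TOPDOWN**$_{\alpha,H}(S,s)$ *satisfies the following.*

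1. *If $\alpha$ is a slope of $G$, then*
$$\hat\epsilon(T)\le\min\Big\{\frac12,\Big(\frac{s+1}2\Big)^{-\lambda}\Big\}\le s^{-\gamma}.$$
2. *If $\alpha\in\{0,1\}$ is a slope and $q_\alpha$ is the fraction of $S$ with label $\alpha$, then*
$$\hat\epsilon(T)\le q_\alpha(1-\gamma)^{s-1}.$$
3. *If $0<\alpha<1$ and $k$ is finite with $0\le k\le\kappa_\alpha$, then*
$$\hat\epsilon(T)\le\Big(\frac{n_0}{s+1}\Big)^k,\qquad\text{where }\ n_0=\Big\lceil\frac{1+k}{\gamma\min(\alpha,\bar\alpha)}\Big\rceil.$$

For Shannon entropy and the Gini index, take $\alpha$ to be the minority label. The error is then at most $(1-\gamma)^{s-1}/2$, so it is zero once $s\ge1+\gamma^{-1}\ln|S|$. For these two functions and $D$ uniform on $S$, Jensen's inequality gives $H_D^G(f|T)\le G(\hat\epsilon(T))$. Hence the conditional entropy is exponentially small as well.

Let $\epsilon^*(s)$ be the supremum, over all $X,f,S,H_2$ satisfying Definition 2.2, of the least training error of a tree over $H_2$ with at most $s$ leaves. No algorithm can guarantee a smaller error. Put
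$$\kappa^*=\limsup_{s\to\infty}\frac{\ln(1/\epsilon^*(s))}{\ln s}.$$

**Theorem 5.4.**

1. *If $G$ is extreme, then $\epsilon^*(s)\le(1-\gamma)^{s-1}$, and $\epsilon^*(s)\ge\frac12(1-2\gamma)^{s-1}$ for $\gamma<1/2$. For Shannon entropy and the Gini index, $\epsilon^*(s)=(1-\gamma)^{s+o(s)}$ for every $\gamma$.*

*In the remaining parts, $G$ is not extreme.*

2. *$\lambda\le\kappa\le\kappa^*\le2\kappa<\infty$. Under the assumption of Theorem 5.3, the best output over $\alpha\in\{0,\frac1{2s},\frac2{2s},\dots,1\}$ has error at most $s^{-\kappa+o(1)}$.*
3. *If $G$ has a slope other than $1/2$, then $\kappa>\lambda$ for every $\gamma$.*
4. *With the convention $1/0=\infty$,*
$$\lim_{\gamma\to0}\frac\kappa\gamma=\lim_{\gamma\to0}\frac{\kappa^*}\gamma=\frac1{4c_G\ln2}.$$
*If $G$ is a multiple of $\sqrt{q\bar q}$, then $\kappa=\kappa^*=\lambda$ for every $\gamma$.*

The grid in part 2 contains 0 and 1. One procedure, given neither $G$ nor $\gamma$, therefore attains both the exponential and the polynomial rates. By Proposition 2.5, it beats the exponent $\lambda$ for small $\gamma$ for every $G$ except the multiples of $\sqrt{q\bar q}$, where this is impossible. For example, $G=(4q\bar q)^{0.9}$ has $\kappa\approx4.0\gamma$ for small $\gamma$, against $\lambda\approx1.44\gamma$. For fixed $\gamma$ and general $G$, we leave open the gap of at most a factor 2 between $\kappa$ and $\kappa^*$.

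A sharper analysis of the earlier algorithm cannot give the exponential rate.

**Proposition 5.5.** *Let $G$ be Shannon entropy, or let $G$ be the Gini index and $\gamma<1/2$. There is $B=B(G,\gamma)$ such that, for each $s\ge2$,* **MULTI-TOPDOWN** *has error at least $s^{-B}$ on some instance in which $H=H_2$ is a $\gamma$-weak-hypothesis-set.*

### 5.1 Analysis of the budget distribution problem

**Proof of Lemma 5.2.** We use induction on the budget $n$. A leaf has budget 1 or weight 0, so the claim holds for leaves. At an internal node, monotonicity of the $\sigma_j$ gives
$$\frac{\pi(n_z)}{\pi(n)}=\prod_{j=n_z+1}^n\Big(\frac{j+1}j\Big)^{\sigma_j}\le\Big(\frac{n+1}{n_z+1}\Big)^{\sigma_n}.$$
By induction and (3), the total weight of the leaves below this node is at most $\sum_z\pi(n_z)r_zW\le\pi(n)W$. □

**Proof of Theorem 5.3.** The algorithm maximizes the score. So it suffices to exhibit a good binary split at each mixed node, and then to apply Lemma 5.2 and (2).

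(1) By Fact 5.1, a test with $r_1+r_2\le1-\gamma=2^{-\lambda}$ is available. The budgets $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ satisfy $(n+1)/(n_z+1)\le2$. So we may take $\sigma_n=\lambda$, and then $\pi(s)=((s+1)/2)^{-\lambda}$. Majority labels give error at most $1/2$.

It remains to compare with $s^{-\gamma}$.

- If $s\ge6$, then $(s+1)/2\ge s^{\ln2}$ and $\lambda\ge\gamma/\ln2$.
- If $s\le5$ and $\gamma\le0.4$, then $s^{-\gamma}>1/2$.
- If $2\le s\le5$ and $\gamma>0.4$, then $\lambda\ge1.8\gamma$ and $((s+1)/2)^{1.8}\ge s$.

(2) Again a test with $r_1+r_2\le1-\gamma$ is available. If both children were mixed, then $\alpha\in\{0,1\}$ would give $r_1+r_2=1$. So one child has weight 0. Give it budget 1 and give the other child $n-1$. The score is at least
$$\sigma_n=\frac{\ln(1/(1-\gamma))}{\ln(1+1/n)}.$$
This sequence increases, and $\pi(s)=(1-\gamma)^{s-1}$. The root has weight at most $q_\alpha$.

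(3) A test with $v-u\ge\gamma$ and $e_\alpha\ge k$ is available. Put $t_z=r_z^{1/(1+k)}$, so that $t_1+t_2\le1$. Since $u,\bar v\le1-\gamma$, we have $r_z\le(1-\gamma)^{\min(\alpha,\bar\alpha)}$. Hence, for $n\ge n_0$,
$$t_z\le e^{-1/n_0}\le\frac n{n+1}.$$
Put $n_z=\max\{1,\lceil t_z(n+1)\rceil-1\}$. Each $n_z$ is at most $n-1$, so $n_1+n_2\le n$ if either equals 1. Otherwise $n_z<t_z(n+1)$ for both $z$, and again $n_1+n_2\le n$. Increase one budget to make the sum equal to $n$. Since $n_z+1\ge t_z(n+1)$,
$$\sum_zr_z\Big(\frac{n+1}{n_z+1}\Big)^k\le t_1+t_2\le1.$$
Take $\sigma_n=0$ for $n<n_0$ and $\sigma_n=k$ otherwise. For $s\ge n_0$ this gives $\pi(s)=(n_0/(s+1))^k$. For $s<n_0$ the claimed bound is at least 1. □

We shall need two properties of the exponent.

**Lemma 5.6.** *Fix a test.*

1. *If $r_1t^{-k}+r_2\bar t^{\,-k}\le1$ for some $0<t<1$ and $k\ge0$, then $e_\alpha\ge k$. In particular, $e_\alpha\ge\log(1/(r_1+r_2))$.*
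2. *If $1/2\le\alpha'\le\alpha$, then $e_{\alpha'}\ge(\alpha'/\alpha)e_\alpha$. If $\alpha\le\alpha'\le1/2$, then $e_{\alpha'}\ge\frac{1-\alpha'}{1-\alpha}e_\alpha$. In particular, $e_\alpha\le2e_{1/2}$.*

*Proof.* (1) Write $(t_1,t_2)=(t,\bar t)$. Hölder's inequality gives
$$\sum_zr_z^{1/(1+k)}=\sum_z(r_zt_z^{-k})^{1/(1+k)}\,t_z^{k/(1+k)}\le1.$$
The last assertion is the case $t=1/2$.

(2) Let $\mathcal C$ be the set of $(p,p')\in[0,\infty)^2$ with $\sum_zu_z^pv_z^{p'}\le1$, where the sum runs over branches with $u_zv_z>0$. This set is convex and contains $(1,0)$ and $(0,1)$. For finite $k\ge0$, we have $e_\alpha\ge k$ exactly when $(1-\alpha,\alpha)/(1+k)\in\mathcal C$. In that case, with $\theta=\alpha'/\alpha\le1$,
$$\frac{(1-\alpha',\alpha')}{1+\theta k}=\frac{\theta(1+k)}{1+\theta k}\cdot\frac{(1-\alpha,\alpha)}{1+k}+\frac{1-\theta}{1+\theta k}\,(1,0)\in\mathcal C.$$
So $e_{\alpha'}\ge\theta k$. The other case is symmetric. □

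### 5.2 Analysis of hard samples

Let $M$ be a menu. An *$M$-tree* is a binary tree whose internal nodes carry tests from $M$. It defines two distributions $P_0$ and $P_1$ on its leaves: at a node with test $(u,v)$, the first branch has probability $u$ under $P_0$ and $v$ under $P_1$. The *error* of the $M$-tree is $\frac12\sum_\ell\min(P_0(\ell),P_1(\ell))$.

**Lemma 5.7.** *$\epsilon^*(s)$ is at least the minimum error of an $M$-tree with at most $s$ leaves.*

*Proof.* Consider 0–1 arrays with one row of length $N$ for each test in $M$. Let $X_0$ consist of the arrays in which each row $(u,v)$ has exactly $\lfloor uN\rfloor$ ones. Define $X_1$ in the same way with $\lceil vN\rceil$ ones. These sets are disjoint. Let $X=X_0\cup X_1$, let $f=i$ on $X_i$, and let $H_2$ be the set of coordinates. Choose multiplicities in $S$ so that each class has mass $1/2$ and is uniform on its set $X_i$.

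We first verify Definition 2.2. It is trivial for a distribution supported on one class. Let $D$ be any distribution on $X$ with class ratio $1:y$, and choose $(u,v)\in M$ with $R_y(u,v)\le1-\gamma$. Over the coordinates $h$ of that row, the pairs
$$\big(D[h=1\mid f=0],\ D[h=1\mid f=1]\big)$$
average to $(\lfloor uN\rfloor/N,\lceil vN\rceil/N)$. By concavity of $R_y$ on $[0,1]^2$ and Fact 5.1(2), one of these pairs has $R_y\le1-\gamma$, as required.

Now fix $s$. We may assume that a tree never repeats a coordinate on a path. It then determines an $M$-tree, with the answer 1 as first branch. A path samples fewer than $s$ entries, without replacement within each row. As $N\to\infty$, the class-conditional probabilities of the leaves therefore tend to $P_0$ and $P_1$, uniformly over the trees. □

Suppose that $0<u<v<1$. Let $t$ be the solution of
$$t\ln(v/u)+\bar t\ln(\bar v/\bar u)=0.\tag{4}$$
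The left side is negative at $t=u$ and positive at $t=v$, so $u<t<v$. Put
$$I=t\ln\frac tu+\bar t\ln\frac{\bar t}{\bar u},\qquad E=t\ln\frac1t+\bar t\ln\frac1{\bar t},\qquad\rho(u,v)=\frac IE.$$
By (4), replacing $u$ with $v$ does not change $I$. It is the Chernoff information of the test.

**Lemma 5.8.** *If every test of a menu $M$ satisfies $0<u<v<1$, then*
$$\kappa^*\le\max_M\rho\le2\max_Me_{1/2}.$$

*Proof.* Put $\rho_M=\max_M\rho$, and fix an $M$-tree with at most $s$ leaves. Walk from the root, taking the first branch at each node with the probability $t$ given by (4). Let $Q$ be the law of the leaf reached. The chain rule gives
$$\mathbb E_Q\ln\frac Q{P_0}=\mathbb E_Q\sum_{\text{path}}I,\qquad\mathbb E_Q\sum_{\text{path}}E=\mathbb E_Q\ln\frac1Q\le\ln s.$$
Thus $\mathbb E_Q\ln(Q/P_0)\le\rho_M\ln s$, and the expected depth is $O(\ln s)$. Here constants depend only on $M$.

By (4), $\Lambda=\ln(P_1/P_0)$ is a sum of bounded martingale differences along the path. Hence $\mathbb E_Q\Lambda^2=O(\ln s)$. Jensen's inequality gives
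$$\sum_\ell\min(P_0(\ell),P_1(\ell))\ge\mathbb E_Q\Big[\frac{P_0}Qe^{-|\Lambda|}\Big]\ge s^{-\rho_M}e^{-O(\sqrt{\ln s})}.$$
Lemma 5.7 now gives the first inequality.

For the second, note that $\ln(1/w)/\ln(1/\bar w)$ is strictly decreasing in $w$. Since $u<t<v$, there are $p,p'>0$ with
$$(\ln t,\ln\bar t)=p(\ln u,\ln\bar u)+p'(\ln v,\ln\bar v).$$
Taking the inner product with $-(t,\bar t)$ gives $E=(p+p')(E+I)$, that is, $p+p'=1/(1+\rho)$. Also $u^pv^{p'}+\bar u^p\bar v^{p'}=t+\bar t=1$. So $\rho\le e_\alpha$ for $\alpha=p'/(p+p')$, and Lemma 5.6(2) applies. □

**Proof of Theorem 5.4(1).** The upper bound follows from Theorem 5.3(2).

Let $\gamma<1/2$. By concavity,
$$\tfrac12\big(\varphi_y(1,1-2\gamma)+\varphi_y(1-2\gamma,1)\big)\le1-\gamma.$$
So $M=\{(0,2\gamma),(1-2\gamma,1)\}$ is a menu. In an $M$-tree, always follow the branch that has positive probability under both classes. Each step multiplies both probabilities by at least $1-2\gamma$. There are at most $s-1$ steps, so Lemma 5.7 gives the lower bound.

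Now let $G$ be Shannon entropy or the Gini index, with any $\gamma$, and fix $\beta\in(\gamma,1)$. We claim that
$$M_{\beta,\eta}=\{(0,\beta),\ (1-\beta,1),\ (\eta,\bar\eta)\}$$
is a menu for all sufficiently small $\eta>0$. Indeed, $R_y(0,\beta)\to1-\beta$ as $y\to0$, and $R_y(1-\beta,1)\to1-\beta$ as $y\to\infty$. The remaining $y$ lie in a compact subinterval of $(0,\infty)$. On it, $R_y(\eta,\bar\eta)\to0$ uniformly as $\eta\to0$.

In an $M_{\beta,\eta}$-tree, walk as before at the first two tests. At the third test, enter the subtree with fewer leaves, breaking ties arbitrarily. There are at most $\log s$ steps of the latter kind, so
$$\epsilon^*(s)\ge\tfrac12\,\eta^{\log s}(1-\beta)^{s-1}.$$
Thus $\liminf_s\epsilon^*(s)^{1/s}\ge1-\beta$. Let $\beta$ decrease to $\gamma$. □

**Proof of Proposition 5.5.** Let $y\in\{1,\eta/\bar\eta,\bar\eta/\eta\}$ and $\eta\to0$. Direct substitution shows that $R_y(\eta,\bar\eta)$ tends to 0 for Shannon entropy, and to 0 or $1/2$ for the Gini index. So we can fix $\beta>\gamma$ and $\eta$ such that $M_{\beta,\eta}$ is a menu and $R_y(\eta,\bar\eta)<1-\beta$ at these three values of $y$.

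Use the instance of Lemma 5.7 for this menu, and put $j=\lceil\log s\rceil$. Call a node *central* if its path queries distinct coordinates of the third row and the answers form a prefix of a word in $\{01,10\}^j$.

As $N\to\infty$, the class ratio at a central node tends to one of the three values above. The test of each unused coordinate tends to the test of its row. By Fact 5.1(1), coordinates in the first two rows have $R_y\ge1-\beta-o(1)$. Used coordinates have $R_y=1$. So for large $N$, whenever **MULTI-TOPDOWN** expands a central node, it selects an unused coordinate of the third row.

If no leaf were central, the output would contain $2^j\ge s$ internal nodes at depth $2j$, which is impossible. A central leaf contributes error at least $(\frac12-o(1))(\eta\bar\eta)^j$. This is at least $s^{-B}$ for large $N$ and a suitable $B$. □

### 5.3 Analysis of the exponent

In this subsection $G$ is not extreme.

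**Lemma 5.9.** *For sufficiently small $\eta>0$, the single test $(\eta,\bar\eta)$ forms a menu.*

*Proof.* For $0<\eta<1$ put $\mu(\eta)=\sup_y\varphi_y(1,\eta)=\sup_y\psi(\eta y)/\psi(y)$. This function is nondecreasing and at most 1, and $\mu(\eta\eta')\le\mu(\eta)\mu(\eta')$. So either $\mu(\eta)\to0$ as $\eta\to0$, or $\mu$ is identically 1.

In the second case, choose $y_k$ with $\varphi_{y_k}(1,1/k)\ge1-1/k$. For $u,v>0$ and $k\ge u/v$,
$$\varphi_{y_k}(u,v)=u\,\varphi_{y_k}(1,v/u)\ge(1-1/k)u.$$
Then 0 is a slope, a contradiction. So $\mu(\eta)\to0$. Exchanging the labels shows that $\sup_y\varphi_y(\eta,1)\to0$, because 1 is not a slope. The lemma follows from $R_y(\eta,\bar\eta)\le\varphi_y(\eta,1)+\varphi_y(1,\eta)$. □

**Proof of Theorem 5.4(2).** Proposition 2.5(1), Fact 5.1(4) and Lemma 5.6(1) give $\kappa\ge\lambda$. Lemmas 5.6(2) and 5.9 give $\kappa\le2\kappa_{1/2}<\infty$.

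A test with $u=0$ or $v=1$ has $e_{1/2}=\infty$. So Lemma 5.8 applies to every menu on which $e_{1/2}$ is finite. Taking the infimum over such menus gives $\kappa^*\le2\kappa_{1/2}\le2\kappa$.

Let $0\le k<\kappa$. By Lemma 5.6(2), some $\alpha\in(0,1)$ has $\kappa_\alpha>k$. Round $\alpha$ toward $1/2$ to a grid point $\alpha'$. The same lemma gives $\kappa_{\alpha'}\ge(1-1/s)\kappa_\alpha\ge k$ for large $s$. By Theorem 5.3(3), the run with parameter $\alpha'$ has error $O(s^{-k})$, uniformly over instances. This proves the bound $s^{-\kappa+o(1)}$, and hence $\kappa\le\kappa^*$. □

**Proof of Theorem 5.4(3).** After exchanging the labels if necessary, $G$ has a slope $\beta\in(1/2,1)$. Every menu meets the compact set
$$A=\{(u,v):\ 0\le u\le v\le1,\ \ [u,v]_\beta+[\bar u,\bar v]_\beta\le1-\gamma\}.$$
The function $J_{\alpha,d}(u,v)=[u,v]_\alpha^d+[\bar u,\bar v]_\alpha^d$ is jointly continuous for $0<\alpha<1$ and $d>0$. Put $d_0=1/(1+\lambda)<1$. By strict concavity of $x^{d_0}$, on $A$ we have
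$$J_{\beta,d_0}\le2\Big(\frac{1-\gamma}2\Big)^{d_0}=1.$$
Equality holds only on the compact set $A_0$ where both brackets equal $(1-\gamma)/2$.

On $A_0$ we have $0<u<v<1$ and $\bar\beta\ln(u/\bar u)+\beta\ln(v/\bar v)=0$. As $\beta>1/2$, this gives $|\ln(v/\bar v)|<|\ln(u/\bar u)|$, and so $v\bar v>u\bar u$. Therefore
$$\frac{\partial J_{\alpha,d_0}}{\partial\alpha}\Big|_{\alpha=\beta}=\frac{d_0}2\ln\frac{v\bar v}{u\bar u}>0\qquad\text{on }A_0.$$
By compactness, the derivative stays positive on an open neighbourhood $U$ of $A_0$ for all $\alpha$ near $\beta$. On the compact set $A\setminus U$ we have $J_{\beta,d_0}<1$. So for $\alpha$ slightly below $\beta$, we have $J_{\alpha,d_0}<1$ on all of $A$. The same then holds for some $d<d_0$. Hence $\kappa_\alpha\ge1/d-1>\lambda$. □

**Proof of Theorem 5.4(4).** Since $\kappa\le\kappa^*$, it suffices to bound $\kappa$ from below and $\kappa^*$ from above.

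*The lower bound on $\kappa$.* Fix $c>c_G$. Choose a point $y$ where $\psi$ has a second-order expansion and $-y^2\psi''(y)/\psi(y)<c$. Put $p=y\psi'(y)/\psi(y)$. For every sufficiently small $\delta\in(0,1)$,
$$\varphi_y(1,t)\ge1+p(t-1)-\tfrac c2(t-1)^2\qquad(|t-1|\le\delta).\tag{5}$$
Fix such a $\delta$ and put $C=1/(4c(1+\delta)\ln2)$. We show that, for small $\gamma$, every test with $R_y\le1-\gamma$ has $e_{1/2}\ge C\gamma$. Here $r_z=\sqrt{u_zv_z}$, and $|v_z-u_z|\ge\gamma$ by Fact 5.1(1).

Suppose first that $|v_z-u_z|\le\delta u_z$ for both branches. Put $\chi=\sum_z(v_z-u_z)^2/u_z$. By (5),
$$1-\gamma\ge\sum_zu_z\,\varphi_y(1,v_z/u_z)\ge1-c\chi/2.$$
Hence $\chi\ge2\gamma/c$, and
$$1-r_1-r_2=\frac12\sum_z\frac{(v_z-u_z)^2}{(\sqrt{u_z}+\sqrt{v_z})^2}\ge\frac\chi{8(1+\delta)}\ge C\gamma\ln2.$$
Lemma 5.6(1) gives $e_{1/2}\ge C\gamma$.

Otherwise, number the branches so that $|v_1-u_1|>\delta u_1$. Then $|v_1-u_1|/(u_1+v_1)\ge\delta/3$. Put $w=(u_1+v_1)/2$ and $\delta'=\delta^2/18$. We have
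$$w\ge\gamma/2,\qquad r_1\le(1-\delta')w,\qquad r_2\le1-w.$$
For all $\gamma$ below a threshold that depends only on $C$ and $\delta$,
$$(1-\delta')\gamma^{-C\gamma}\le1-\delta'/2,\qquad(1-\gamma)^{-C\gamma}\le1+\delta'\gamma/4.$$
Consequently
$$r_1\gamma^{-C\gamma}+r_2(1-\gamma)^{-C\gamma}\le1-\delta'w/2+\delta'\gamma/4\le1.$$
Lemma 5.6(1) with $t=\gamma$ again gives $e_{1/2}\ge C\gamma$.

Every menu contains a test with $R_y\le1-\gamma$, so $\kappa\ge C\gamma$ for small $\gamma$. Letting $\delta\to0$ and then $c\downarrow c_G$ yields
$$\liminf_{\gamma\to0}\frac\kappa\gamma\ge\frac1{4c_G\ln2}.$$
This settles the case $c_G=0$.

*The upper bound on $\kappa^*$.* Let $c_G>0$ and $\omega=\sqrt{1/4-c_G}$. For smooth $F$ and $\tau>0$, integration by parts gives
$$F(x+\tau)+F(x-\tau)-2\cosh(\omega\tau)F(x)=\int_{-\tau}^{\tau}\frac{\sinh(\omega(\tau-|t|))}{\omega}\,(F''-\omega^2F)(x+t)\,dt.$$
When $\omega=0$, the kernel is read as $\tau-|t|$. Apply this identity to mollifications of the function $F$ in (1) and pass to the limit. Since the kernel is nonnegative,
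$$F(x+\tau)+F(x-\tau)\le2\cosh(\omega\tau)F(x).$$

Now $\Phi(a,b)=\sqrt{ab}\,F(\ln(b/a))$ for $a,b>0$. With $\eta=1/(1+e^\tau)$ and $y=e^x$, this gives
$$R_y(\eta,\bar\eta)=\frac{F(x+\tau)+F(x-\tau)}{2\cosh(\tau/2)\,F(x)}\le\frac{\cosh(\omega\tau)}{\cosh(\tau/2)}.$$
As $\tau$ grows, the right side decreases from 1 to 0. Choose $\tau$ so that it equals $1-\gamma$. Then $\{(\eta,\bar\eta)\}$ is a menu. For this test, (4) gives $t=1/2$, so Lemma 5.8 yields
$$\kappa^*\le\rho(\eta,\bar\eta)=\log\cosh(\tau/2).$$
As $\gamma\to0$, we have $\gamma\sim c_G\tau^2/2$ and $\log\cosh(\tau/2)\sim\tau^2/(8\ln2)$. Hence $\limsup_{\gamma\to0}\kappa^*/\gamma\le1/(4c_G\ln2)$.

Finally, if $G$ is a multiple of $\sqrt{q\bar q}$, then $\omega=0$ and $\cosh(\tau/2)=1/(1-\gamma)$. So $\kappa^*\le\lambda$ for every $\gamma$, and part 2 gives $\kappa=\kappa^*=\lambda$. □
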